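# A Short Proof of Efficient Co-Training under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Mansour (2017) showed that homogeneous linear separators with a margin can be co-trained in polynomial time from unlabeled data, provided the views are weakly dependent and the distribution is centered. We give a short proof of their theorem in its general form, where weak dependence and centering hold only on an unknown part of one view. The main observation is that the hinge loss in the first view measures, up to a polynomial factor, the true error of any partial labeling of the second view.

**Keywords:** co-training, weak dependence, linear classifier, hinge loss.

## 1. Introduction

In co-training (Blum and Mitchell, 1998), an example comes in two views, either of which determines its label, and the learner tries to use this redundancy in place of labels. When the views are independent given the label, the disagreement between two nontrivial hypotheses bounds their error (Dasgupta et al., 2001). In that case linear separators can be learned efficiently from a single labeled example (Balcan and Blum, 2010). Abney (2002) showed that disagreement remains informative when the views are only *weakly dependent*.

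Turning this into an efficient algorithm is harder, and was accomplished by Blum and Mansour (2017). Their algorithm learns a bilinear form that is positive on typical examples, and slices it to get regions of the second view that contain essentially one label. It then guesses a positive region and a negative one, trains a separator in each view in turn, and restarts until the pair passes an agreement test and a balance test. There are three nested retry loops, and the analysis takes eleven lemmas. We know of no other proof of their theorem. Diakonikolas et al. (2024) later obtained efficient algorithms under weak dependence for several classes, including homogeneous halfspaces, but in an active model where the learner may query labels.

In this paper we prove the theorem of Blum and Mansour from three short lemmas. The bilinear form, its slices, and the use of centering to show that slices are large are their ideas, and our Lemma 5 is a pointwise variant of their Lemmas 5, 8 and 9. What we add is Lemma 4, a convex counterpart of the disagreement bounds above, and the merging step that it allows. With Lemma 4 the learner can *test* whether a region contains one label, whether two regions contain the same label, and whether a final labeling is accurate. This removes the guessing, the retry loops, the balance test with its case analysis, and the need to generalize from a biased sample.

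Our only outside tool is the standard guarantee for minimizing a hinge loss by stochastic gradient descent. It replaces the convex programming and VC bounds of the original proof. We have not optimized the exponents and claim no gain in speed.

Section 2 gives the model. Sections 3 and 4 describe the algorithm, first informally and then precisely, and Section 5 analyzes it.

## 2. Model

The model is that of Blum and Mansour (2017). Let $X_b$ be the unit ball of $\mathbb{R}^{d_b}$, for $b\in\{1,2\}$. The learner receives independent examples $x=(x_1,x_2)$ from an unknown distribution $D$ on $X_1\times X_2$, without their labels $f(x)\in\{+1,-1\}$. Each label has probability at least $\alpha>0$; Blum and Mansour take $\alpha$ to be a constant. We write $D_y$ for $D$ conditioned on label $y$, and $D_{y,b}$ for its marginal on view $b$. The goal is to approximate $f$ or $-f$.

### 2.1. Assumptions about the target function

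**Assumption 1** *There are vectors $w_1,w_2$ of norm at most $1$ such that, almost surely, $f(x)\,w_b^\top x_b\ge\gamma$ for both $b\in\{1,2\}$.*

We may therefore speak of the label $\mathrm{sign}(w_2^\top z)$ of a point $z\in X_2$.

### 2.2. Assumptions about the distribution

**Assumption 2** *There is a set $X_1'\subseteq X_1$, with $D_{y,1}(X_1')\ge\eta$ for both $y$, that has the following two properties. Here $A_y$ denotes $D_{y,1}$ conditioned on $X_1'$.*

- *(Weak dependence.) For both $y$, we have $D_y\ge\lambda\,D_{y,1}\times D_{y,2}$ as measures on $X_1'\times X_2$.*[^1]
- *(Semi-homogeneity.) Some mixture $A=\rho_{+1}A_{+1}+\rho_{-1}A_{-1}$, with $\rho_{+1},\rho_{-1}>0$ summing to $1$, has mean zero.*

The learner is given $\alpha,\gamma,\lambda,\eta\in(0,1]$. It does not know $X_1'$ or $\rho_{\pm1}$.

[^1]: Blum and Mansour display this inequality for pairs in the support of $D_y$. Their description of $D_y$ as a mixture, and their proofs, use it for all pairs, as we do. The narrower reading would admit $x_1=x_2$ uniform on $\{\pm e_1,\pm e_2\}$, where the target directions $e_1+e_2$ and $e_1-e_2$ cannot be told apart.

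### 2.3. Notation

Let $c=\lambda\eta$ and $(r)_+=\max(r,0)$. For $R\subseteq X_2$, let $\mu_y(R)=\Pr[x_2\in R,\ f(x)=y]$, and let $\mu=\mu_{+1}+\mu_{-1}$. Weak dependence gives $D_y\ge c\,A_y\times D_{y,2}$. Hence, for every function $\varphi\ge0$,

$$E_D[\varphi(x_1,x_2)]\ \ge\ c\sum_{y}\int E_{a\sim A_y}[\varphi(a,z)]\,d\mu_y(z).\tag{1}$$

A *partial labeling* is a map $g:X_2\to\{-1,0,+1\}$, where $0$ means abstaining. Its error is the probability of a mistake under the better naming of the two classes:

$$\mathrm{err}(g)=\min_{s\in\{+1,-1\}}\Pr[\,g(x_2)=-s f(x)\,].$$

We identify a set $R\subseteq X_2$ with its $0/1$ indicator, so that $\mathrm{err}(R)=\min_y\mu_y(R)$. The *majority label* of $R$ is the $y$ maximizing $\mu_y(R)$, with ties going to $+1$. The points of $R$ with the other label form its *minority part*, which has mass $\mathrm{err}(R)$.

The following fact is standard (Zinkevich, 2003; Cesa-Bianchi et al., 2004). Its proof is recalled in Appendix A.

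**Fact 3** *Let $(t,\xi)$ be a random pair with $t\in[0,1]$ and $\xi$ in the unit ball of $\mathbb{R}^d$, and let $L(v)=E[(t-v^\top\xi)_+]$. For $\tau,\delta'\in(0,1)$, there is a procedure* `Fit`$(t,\xi)$ *that uses $n=\lceil72\tau^{-2}\ln(2/\delta')\rceil$ draws and $O(nd)$ arithmetic operations. It returns a vector $v$ with $\|v\|\le1$ and a number $\ell$ such that, with probability at least $1-\delta'$,*

$$L(v)\ \le\ \ell\ \le\ \min_{\|w\|\le1}L(w)+\tau .$$

We call a run of `Fit` *successful* if these inequalities hold.

## 3. Algorithm: overview

Take a set $R\subseteq X_2$, and look at the first views of the examples with $x_2\in R$. If $R$ contains only one label, then $w_1$ or $-w_1$ separates these points from the origin with margin $\gamma$. If $R$ contains both labels, then by weak dependence their distribution includes a share of the mean-zero distribution $A$, which no vector separates from the origin. So one convex minimization tells us whether $R$ is nearly pure. Applied to the union of two nearly pure sets, it tells us whether their labels match.

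It remains to find a short list of sets whose nearly pure members cover most of $X_2$. Following Blum and Mansour, we learn a matrix $M$ for which $x_1^\top Mx_2\ge\gamma^2/2$ on almost all examples. For a point $a\in X_1$, consider the region

$$R(a)=\{z\in X_2:\ a^\top Mz<\gamma^2/2\}.$$

By weak dependence, a typical $a\sim A_y$ gives a region with almost no points of label $y$. Since $A$ has mean zero, every $z$ lies in $R(a)$ for a noticeable fraction of $a\sim A$. Thus random regions supply the cover, and we merge those that match.

## 4. Algorithm

Given $\epsilon,\delta\in(0,1)$, set

$$\beta=\frac{c\gamma\epsilon}{20},\qquad k=\Big\lceil\frac{6}{\alpha\eta\gamma^2}\ln\frac{2}{\beta\delta}\Big\rceil,\qquad\sigma=\frac{c\gamma\beta}{5k^2},\qquad\tau=\frac{c\gamma^4\sigma}{12},\qquad\delta'=\frac{\delta}{2(k+1)^2}.$$

Note that $\tau\le\sigma\le\beta$. Every call to `Fit` uses the parameters $\tau,\delta'$ and fresh unlabeled examples.

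For a partial labeling $g$ and a view $b$, let `Score`$(g,b)$ denote the call `Fit`$\big(\gamma|g(x_2)|,\ g(x_2)\,x_b\big)$. It trains a separator in view $b$ on the labels supplied by $g$, with the loss

$$L_{g,b}(v)=E\big[\big(\gamma|g(x_2)|-g(x_2)\,v^\top x_b\big)_+\big].$$

The algorithm has three steps, each executed once.

1. `GetRegions`. Let $M$ be the matrix returned by `Fit`$(\gamma^2,\ x_1x_2^\top)$, treating $d_1\times d_2$ matrices as vectors. Draw $k$ new examples, with first views $a_1,\dots,a_k$, and let $R_i=R(a_i)$.

2. `Merge`. For all $i,j\in\{1,\dots,k\}$, including $i=j$, call `Score`$(R_i\cup R_j,1)$. The pair $(i,j)$ *passes* if the returned value is at most $5\sigma$. Let $g_i$ be $+1$ on the union of those $R_j$ for which $(i,j)$ passes, and $-1$ elsewhere.

3. `Select`. For each $i$ and each view $b$, let $(v_{i,b},\ell_{i,b})$ be the result of `Score`$(g_i,b)$. Choose the $i$ minimizing $\ell_{i,1}+\ell_{i,2}$, and return $h_b(x_b)=\mathrm{sign}(v_{i,b}^\top x_b)$ for $b=1,2$.

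## 5. Analysis

### 5.1. Analysis of `Score`

We first show that the score in the first view, which is computed without labels, tracks the true error.

**Lemma 4** *Let $(v,\ell)$ be the result of a successful call* `Score`$(g,b)$. *Then $\ell\le2\,\mathrm{err}(g)+\tau$. If $b=1$, then also $\ell\ge c\gamma\,\mathrm{err}(g)$.*

**Proof** For the upper bound, let $s$ attain the minimum defining $\mathrm{err}(g)$. The vector $sw_b$ has loss $0$ when $g(x_2)\in\{0,sf(x)\}$, and loss at most $2$ otherwise. So $L_{g,b}(sw_b)\le2\,\mathrm{err}(g)$, and the bound follows.

For the lower bound, let $m_y$ be the mean of $A_y$. Since $\rho_{+1}m_{+1}+\rho_{-1}m_{-1}=0$, there is a sign $s$ such that $sy\,v^\top m_y\ge0$ for both $y$. Whenever $g(z)=-sy$, we have

$$E_{a\sim A_y}\big[(\gamma-g(z)\,v^\top a)_+\big]\ \ge\ \gamma+sy\,v^\top m_y\ \ge\ \gamma .$$

By (1), $\ \ell\ge L_{g,1}(v)\ge c\gamma\Pr[g(x_2)=-sf(x)]\ge c\gamma\,\mathrm{err}(g)$. ■

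### 5.2. Analysis of `GetRegions`

Call a set $R$ *clean* if $\mathrm{err}(R)\le\sigma$. Let $U$ be the set of points of $X_2$ that lie in no clean $R_i$.

**Lemma 5** *Fix a matrix $M$ returned by a successful call in* `GetRegions`. *With probability at least $1-\delta/2$ over $a_1,\dots,a_k$, we have $\mu(U)\le\beta$.*

**Proof** The matrix $w_1w_2^\top$ has Frobenius norm at most $1$ and loss $0$, so $E[(\gamma^2-x_1^\top Mx_2)_+]\le\tau$. Hence $\Pr[x_2\in R(x_1)]\le2\tau/\gamma^2$, and by (1),

$$E_{a\sim A}[\mathrm{err}(R(a))]\ \le\ \sum_yE_{a\sim A_y}[\mu_y(R(a))]\ \le\ \frac{2\tau}{c\gamma^2}\ =\ \frac{\gamma^2\sigma}{6}.$$

By Markov's inequality, $\Pr_{a\sim A}[R(a)\text{ is not clean}]\le\gamma^2/6$.

Now fix any $z\in X_2$. For $a\sim A$, the variable $1+a^\top Mz$ is nonnegative and has mean $1$. By Markov's inequality again,

$$\Pr_{a\sim A}[z\in R(a)]\ \ge\ 1-\frac1{1+\gamma^2/2}\ \ge\ \frac{\gamma^2}{3}.$$

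So with probability at least $\gamma^2/6$ over $a\sim A$, the region $R(a)$ is clean and contains $z$.

The distribution of each $a_i$ is at least $\alpha\eta(A_{+1}+A_{-1})\ge\alpha\eta A$ as a measure. Therefore $\Pr[z\in U]\le(1-\alpha\eta\gamma^2/6)^k\le\beta\delta/2$. Averaging over $z$ gives $E[\mu(U)]\le\beta\delta/2$, so $\Pr[\mu(U)>\beta]\le\delta/2$. ■

### 5.3. Analysis of `Merge`

**Lemma 6** *If $\mu(U)\le\beta$ and all calls in* `Merge` *are successful, then $\mathrm{err}(g_i)\le2\beta$ for some $i$.*

**Proof** By Lemma 4, a pair $(i,j)$ passes if $\mathrm{err}(R_i\cup R_j)\le2\sigma$, and it passes only if $\mathrm{err}(R_i\cup R_j)\le5\sigma/(c\gamma)=\beta/k^2$. Let $B$ consist of $U$ together with the minority part of $R_i\cup R_j$ for every passing pair. Then $\mu(B)\le2\beta<1$.

Fix a point $z\notin B$, with label $y$, and a clean region $R_i$ containing it. It suffices to show that, for every $z'\notin B$, we have $g_i(z')=+1$ if and only if $z'$ has label $y$.

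Suppose $g_i(z')=+1$. Then $z,z'\in R_i\cup R_j$ for some passing pair $(i,j)$. Neither point is in the minority part of this set, so their labels agree.

Conversely, suppose $z'$ has label $y$, and take a clean region $R_j$ containing it. The pairs $(i,i)$ and $(j,j)$ pass, and $z,z'\notin B$, so both $R_i$ and $R_j$ have majority label $y$. Thus $\mu_{-y}(R_i\cup R_j)\le2\sigma$. Hence $(i,j)$ passes and $g_i(z')=+1$. ■

### 5.4. Correctness and complexity

We can now prove Theorem 17 of Blum and Mansour (2017). We make explicit the dependence on $\lambda$ and $\alpha$, which enters their sample sizes as well.

**Theorem 7** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the algorithm returns homogeneous linear separators $h_1,h_2$ such that, for some $s\in\{+1,-1\}$,*

$$\Pr_{x\sim D}\big[\,h_1(x_1)\ne sf(x)\ \text{ or }\ h_2(x_2)\ne sf(x)\,\big]\ \le\ \epsilon .$$

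*It uses only unlabeled examples, and its running time is polynomial in $d_1$, $d_2$, $1/\gamma$, $1/\lambda$, $1/\eta$, $1/\alpha$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof** The algorithm makes $1+k^2+2k=(k+1)^2$ calls to `Fit`, each on fresh examples. By a union bound and Lemma 5, with probability at least $1-\delta$ all calls are successful and $\mu(U)\le\beta$. Assume this happens.

By Lemmas 6 and 4, some index $i$ has $\ell_{i,1}+\ell_{i,2}\le2(4\beta+\tau)\le10\beta$. The index $i$ chosen by `Select` therefore satisfies the same bound. Since $g_i$ never abstains, the lower bound in Lemma 4 gives a sign $s$ with

$$\Pr[g_i(x_2)\ne sf(x)]\ \le\ \frac{10\beta}{c\gamma}.$$

An example with $h_b(x_b)\ne g_i(x_2)$ has hinge loss at least $\gamma$, so such examples have probability at most $\ell_{i,b}/\gamma$. The total error is at most $10\beta/(c\gamma)+10\beta/\gamma\le\epsilon$.

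Finally, the algorithm draws $(k+1)^2n+k$ examples, with $n$ as in Fact 3. It spends $O(kd_1d_2)$ arithmetic operations on each. Both $k$ and $n$ are polynomial in the stated parameters. ■

As in the original result, one random labeled example settles the sign. Comparing its label with $h_1$ recovers $s$ except with probability $\epsilon$.

**Remark.** Lemma 11 of Blum and Mansour trains $h_1$ on the first views paired with just two regions, arguing that these include independent draws from $D_{y,1}$. When $X_1'\ne X_1$, weak dependence guarantees such draws only from $A_y$, and we do not see how that step controls the error outside $X_1'$. The question does not arise here, because $g_i$ labels almost the whole distribution correctly before $h_1$ is trained.

## 6. Open problems

Blum and Mansour asked whether the centering assumption or the margin assumption can be dropped. The present argument answers neither question. It uses centering exactly twice: in Lemma 4, to rule out separating a mixed set from the origin, and in Lemma 5, to place every point in some region. The margin makes both statements quantitative.

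## Appendix A. The procedure `Fit`

For completeness we recall the usual proof of Fact 3, by online gradient descent and online-to-batch conversion.

Let $\phi_j(v)=(t_j-v^\top\xi_j)_+$ be the loss on the $j$th draw. Start at $u_1=0$. Let $q_j=-\xi_j$ if $\phi_j(u_j)>0$ and $q_j=0$ otherwise, so that $q_j$ is a subgradient of $\phi_j$ at $u_j$. Let $u_{j+1}$ be the projection of $u_j-q_j/\sqrt n$ onto the unit ball. Return

$$v=\frac1n\sum_{j=1}^nu_j,\qquad\ell=\frac1n\sum_{j=1}^n\phi_j(u_j)+\frac\tau3 .$$

Let $w$ minimize $L$ on the unit ball. Projection does not increase the distance to $w$, so

$$\|u_{j+1}-w\|^2\ \le\ \|u_j-w\|^2-\frac2{\sqrt n}\big(\phi_j(u_j)-\phi_j(w)\big)+\frac1n .$$

Summing over $j$ gives $\frac1n\sum_j(\phi_j(u_j)-\phi_j(w))\le1/\sqrt n\le\tau/3$.

The sequences $L(u_j)-\phi_j(u_j)$ and $\phi_j(w)-L(w)$ are martingale differences bounded by $2$ in absolute value. By the Azuma–Hoeffding inequality, each has average exceeding $\tau/3$ with probability at most $e^{-n\tau^2/72}\le\delta'/2$. When neither does, convexity of $L$ gives

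$$L(v)\ \le\ \frac1n\sum_jL(u_j)\ \le\ \ell\ \le\ \frac1n\sum_j\phi_j(w)+\frac{2\tau}3\ \le\ L(w)+\tau.\qquad■$$
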